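# Frequent Item Mining When Users React: How Long Must a Probe Stay Secret?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that we publish the items favored by at least a fraction $p$ of $n$ users, and must keep this list correct, up to a tolerance $\varepsilon n$, through $n$ changes of preference. Reading a preference takes a costly probe. The changes may react to the published lists, and each probe becomes known after $\Delta\le n$ further changes. How many probes are needed? Let $s=\Theta(p\varepsilon^{-2}\log m)$ be the cost of mining the $m$ items once. We show that the answer is
$$s\cdot\frac{n}{\max\{\varepsilon n,\ \sqrt{pn\Delta},\ \Delta\}}.$$
This is tight up to a constant factor when $\Delta\le pn$ or $p$ is fixed, and up to a factor $O(\log^5(1/\varepsilon))$ otherwise. The statement assumes that users may favor any number of items, that the failure probability is a constant at most $1/10$, and that $p\le 1/8$, $\varepsilon\le p/6$, $m\ge\varepsilon^{-2}$ and $n\ge\varepsilon^{-4}\ln m$. Thus reactions to the lists are almost free if probes stay secret. If probes are visible, repeated mining from scratch is optimal.

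**Keywords:** frequent item mining, random sampling, adaptive updates

## 1 Introduction

Lin and Wong [11] introduced HIDDEN FREQUENT ITEM MINING, in which the favorite items of a user can be learned only by probing that user. Their algorithm SUPPORT-SAMPLING (SS) probes $O(p\varepsilon^{-2}\log(m/\delta))$ random users and fails with probability at most $\delta$. To handle updates, SS keeps its sample and probes an updated user only if that user belongs to it.

This rule is sound when the updates are independent of the sample. Two features of its applications threaten that independence. The list is published in order to influence people, and a user who is paid to answer a survey knows that he was probed.

**Proposed Problem.** We let the updates depend on all earlier lists, and on all probes that are more than $\Delta$ updates old. We call the resulting problem REACTIVE FREQUENT ITEM MINING.

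**Problem Aim.** We seek the least number $Q(\Delta)$ of probes that keeps the list correct through $n$ updates. Write
$$s=\frac{p}{\varepsilon^2}\ln\frac{2m}{\varepsilon\delta},\qquad \Lambda=\max\{\varepsilon n,\ \sqrt{pn\Delta},\ \Delta\}.$$
For $m\ge 1/\varepsilon$, the quantity $s$ has the order of the sample size of SS. We will see that $s$ probes pay for about $\Lambda$ updates.

| Delay | $Q(\Delta)$ | Algorithm |
|---|---|---|
| $0\le\Delta\le\varepsilon^2n/p$ | $\Theta(s/\varepsilon)$ | resampling |
| $\varepsilon^2n/p\le\Delta\le pn$ | $\Theta\big(s\sqrt{n/(p\Delta)}\big)$ | TURNOVER-SAMPLING |
| $pn<\Delta\le n$ | $\Omega(sn/\Delta)$ and $O\big((sn/\Delta)\log^5(2/\varepsilon)\big)$ | PANEL-CHAIN |

**Table 1.** Results. The upper bounds hold for all parameters. The lower bounds assume $p\le1/8$, $\varepsilon\le p/6$, $m\ge\varepsilon^{-2}$, $n\ge\varepsilon^{-4}\ln m$ and $1/m\le\delta\le1/10$.

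**Connections with Existing Problems.** The problem is close to adversarially robust streaming and to adaptive data analysis. However, an update destroys the old preference before we can read it, and each list answers $m$ questions at once. Direct use of the privacy-based methods from those areas costs a power of $m$, whereas we want $\log m$.

**Contributions.** We give two algorithms (Theorems 1 and 2) and one lower bound that covers every delay (Theorem 3). The main new tool is a way to repair a sample that the adversary knows completely, by reweighting obsolete answers (Lemma 5). To our knowledge, neither the trade-off in Table 1 nor its fully secret case $\Delta=n$ was known.

## 2 Applications

**Application 1 (Marketing Survey).** A company publishes its popular products and rewards the customers whom it surveys. A rewarded customer may remain loyal for longer than others. If this effect is immediate, then $\Delta=0$. If it appears only once the reward is delivered, the delivery time plays the role of $\Delta$.

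**Application 2 (Crowdsourcing).** A platform advertises its popular task types, and workers change their habits in response. If preferences are read from private logs, then $\Delta=n$. If the names of the audited workers are later released, then $\Delta$ is the length of the embargo.

## 3 Related Work

### 3.1 Robust Streaming

Ben-Eliezer and Yogev [2] showed by a martingale argument that sampling is robust to adaptive insertions. We use that argument in Lemma 5. Woodruff and Zhou [15] introduced difference estimators, and TURNOVER-SAMPLING is one in their sense. Beimel et al. [1] make general dynamic algorithms robust through differential privacy.

Cohen et al. [3] maintain a single count under adaptive insertions and deletions with polylogarithmic overhead. Proposition 1 adapts their sample-and-delete attack. Their sketch protects one count, and separate copies for all items would multiply its cost by $m$.

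### 3.2 Adaptive Data Analysis

The closest technique is due to Gribelyuk et al. [7]. They answer $k$ adaptive statistical queries to additive error $\varepsilon$ with $\tilde O(\sqrt k/\varepsilon+1/\varepsilon^2)$ samples, or with $\tilde O(\sqrt{\log U}/\varepsilon^2)$ samples on a universe of size $U$. They use a hierarchy of samples with coupled corrections and a shared potential. PANEL-CHAIN has this architecture, and the credit for it and for the idea of Lemma 2 is theirs.

Their bottom sample must stay private. Here $k\ge m$ and there are $2^m$ possible favorite sets, so both bounds are polynomial in $m$. Our bottom sample may be public. We also obtain relative error, which is needed for the factor $p$ in $s$.

Lemma 4 is a description-length argument in the style of Dwork et al. [4]. Our weights are related to fixed share [8] and to the reweighting of public data [12]. The random thinning in Lemma 5 follows Maurey's method [14].

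### 3.3 Survey Sampling

Repeated surveys with partial replacement go back to Patterson [13], whose population does not react to the survey. Gokhale et al. [6] track slowly varying quantities, with query access to the previous state as well as the current one.

## 4 Problem Definition

There are $n$ users and $m$ items. Each user has an arbitrary set of favorite items, and a *probe* truthfully returns the current set. The number of users who favor $t$ is $\mathrm{support}(t)$. Fix $0<\varepsilon<p\le1$ and $0<\delta<1$. As in [11], a list is *valid* if it contains every item with support at least $pn$ and no item with support below $(p-\varepsilon)n$.

**Definition 1 (Reactive mining).** Let $\Delta\in\{0,\dots,n\}$. An adversary chooses the initial favorite sets.

- At each time $\tau=1,\dots,n$, the adversary replaces one user's set by any set, possibly the same one. The algorithm is told only which user was updated.
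- At each time $\tau=0,\dots,n$, the algorithm then makes any probes it wishes and publishes a list.
- When choosing update $\tau$, the adversary knows all earlier lists, and which users were probed at each time before $\tau-\Delta$.

$Q(\Delta)$ is the least probe budget with which some algorithm, against every adversary, makes all $n+1$ lists valid with probability at least $1-\delta$.

### 4.1 Why a fixed sample fails

**Proposition 1.** *Suppose that SS has sample size $s_0$, with $\lceil pn\rceil+2s_0\le n$. Under the update rule of [11], some adversary makes it fail with probability 1, even when $\Delta=n$.*

All proofs are in Appendix B.

## 5 Algorithm

**Notation.** A *record* is one version of a user's favorite set. It is *born* at the start or by an update, and it is *retired* by that user's next update. In between it is *live*. Sampling a record means probing its user and storing the answer. *Checkpoints* are times spaced $\lceil\varepsilon n/4\rceil$ apart.

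Put $\ell=C\ln\frac{2m}{\varepsilon\delta}$ for a large absolute constant $C$. A probability is *negligible* if it is at most $(2m/\varepsilon)^{O(1)}e^{-\ell}$. We choose $C$ so that all negligible probabilities below sum to at most $\delta$. If a sampling rate below exceeds 1, we instead probe all $2n$ records, which is within the claimed bounds.

Estimates $f(t)$ are *accurate* if, for every item $t$,
$$|f(t)-\mathrm{support}(t)|\le\frac{\varepsilon}{8p}\big(\mathrm{support}(t)+pn\big).$$

**Lemma 1.** *If $f$ is accurate, then the list $\{t:f(t)\ge(p-\varepsilon/2)n\}$ is valid, and it stays valid for any fewer than $\varepsilon n/4$ further updates.*

### 5.1 Turnover-Sampling

Let $\Delta\le pn$ and $r=3072\,p\ell/(\varepsilon^2n)$. If $\sqrt{pn\Delta}\le\varepsilon n$, we simply draw a fresh sample at rate $r$ at every checkpoint.

Otherwise we count births and retirements with separate samples. The sample for retirements must be probed in advance. A record's membership in it influences the list only after that record is retired, when the adversary can no longer exploit it.

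Put $W=\lfloor\sqrt{pn\Delta}\rfloor$ and $r'=1280\,W\ell/(\varepsilon n)^2$. Divide time into phases of $W$ consecutive times. All coins are independent.

**Algorithm 1** TURNOVER-SAMPLING (one phase)

1. At the start, sample the live records at rate $r$. Let $f(t)$ be the number of sampled records containing $t$, divided by $r$.
2. At the start, and after every $\Delta$ updates, replace the *exit sample* by a fresh sample of the live records at rate $r'$.
3. At each update, do the following.
   - If the retired record is in the exit sample, subtract $1/r'$ from $f(t)$ for each of its items.
   - With probability $r'$, sample the new record and add $1/r'$ to $f(t)$ for each of its items.
   - Independently, with probability $r'$, sample the new record into the exit sample.
4. At every time, publish the list of Lemma 1.

**Theorem 1.** *If $\Delta\le pn$, then $Q(\Delta)=O(sn/\Lambda)$.*

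**Remark 1.** Since $Q$ is nonincreasing, $Q(\Delta)=O(s/p)$ for $\Delta>pn$. For fixed $p$, the bound $O(sn/\Lambda)$ therefore holds at every delay. For small $p$, longer phases do not help Algorithm 1. An item may fall from support $n/2$ to support $pn$, and its estimate retains the variance of all the retired records.

### 5.2 Panel-Chain

Now let $\Delta>pn$. We restart in phases of $\Delta$ consecutive times, so no probe is disclosed during its own phase. Number the records of a phase $1,\dots,2n$ in order of birth, treating unused numbers as empty records.

Let $L$ be the least positive integer with $2^L\ge10^9L^3p/\varepsilon^2$. Then $30\le L=O(\log(2/\varepsilon))$. Put
$$\eta=\frac{\varepsilon}{100pL},\qquad r=\frac{90L^2\ell}{\eta^2pn},\qquad\text{so that}\qquad 2^L\ge\frac{10^5L}{\eta^2p}.\tag{1}$$

At birth, each record joins each of the *panels* $S_0,\dots,S_L$ independently with probability $r$. In each of its panels it has two weights:

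- a *live weight* $a_i(v)$, which starts at 1 and is set to 0 at retirement;
- a *ghost weight* $g_i(v)$, which starts at $96e^{-L}$ and survives retirement.

Panel $i$ estimates supports by
$$f_i(t)=\frac1r\sum_{v\in S_i\text{ already born},\ t\in v}\big(a_i(v)+g_i(v)\big).$$

The operation $\mathrm{Adjust}(i,t,y)$ puts $z=y/(1-y)$. For each record $v\in S_i$ that is already born and contains $t$, it sets
$$a_i(v)\leftarrow a_i(v)e^z,\qquad g_i(v)\leftarrow\min\{96,\ g_i(v)e^z\}.$$

For $0\le i<L$, item $t$ *violates link $i$* if
$$|f_{i+1}(t)-f_i(t)|>3\eta\big(f_i(t)+f_{i+1}(t)+pn\big).$$

**Algorithm 2** PANEL-CHAIN (one phase)

Start with $\Phi=0$. At each checkpoint, beginning with the first time of the phase:

1. While some link is violated, make a *correction*:
   - Take the lowest violated link $i$ and its first violating item $t$. Let $\sigma$ be the sign of $f_{i+1}(t)-f_i(t)$.
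   - Call $\mathrm{Adjust}(i,t,\sigma\eta)$ and $\mathrm{Adjust}(i+1,t,-\sigma\eta/2)$.
   - Add $2^i$ to $\Phi$. If $\Phi\ge2^{L-1}$, *abort* and publish empty lists for the rest of the phase.
2. Publish the list of Lemma 1 for $f_0$ until the next checkpoint.

**Example 1.** Suppose that the adversary identifies $S_0$ and retires all of its records. Their live weights vanish, but their stored answers still show which items tend to be favored together. Corrections raise the ghost weights until these obsolete answers again describe the live population.

### 5.3 Analysis of Panel-Chain

**Proof strategy.** We show that each correction adds to a weighted sum of regrets. We then bound each regret from above. Together these bounds keep $\Phi$ small, so the top panel is never adjusted and remains trustworthy.

The *log* of panel $i$ lists its adjustments $(c_k,t_k,y_k)$ for $k=1,\dots,N_i$, where $c_k$ is the checkpoint. The abort rule gives $N_i\le2^{L-1}$. With $z_k=y_k/(1-y_k)$, define
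$$\mathrm{Reg}_i=r\sum_k\Big[y_k\,\mathrm{support}(t_k)-(e^{z_k}-1)f_i(t_k)\Big].$$
Each term is evaluated just before its adjustment.

**Lemma 2.** $\sum_{i=0}^L2^i\,\mathrm{Reg}_i\ge3\eta^2rpn\,\Phi$.

Fix a panel $S=S_i$ and write $N=N_i$. For every record $v$, sampled or not, put $y_k(v)=y_k$ if $v$ is born by time $c_k$ and contains $t_k$. Otherwise put $y_k(v)=0$. Define $z_k(v)$ in the same way, and let
$$A(v)=\sum_{k:\ v\text{ not retired by }c_k}y_k(v),\qquad Z(v)=\max_{0\le h\le N}\sum_{k\le h}z_k(v),\qquad X(v)=\min\{A(v),6L\}.$$
Thus $A(v)$ depends on when the adversary retires $v$, while $Z(v)$ does not. Writing $x_+=\max\{x,0\}$, set
$$\mathrm{Small}=r\sum_vX(v)-\sum_{v\in S}\big(e^{X(v)}-1\big),$$
$$\mathrm{Large}=r\sum_v\big(A(v)-6L\big)_+-96\sum_{v\in S}\big(Z(v)-L\big)_+.$$

**Lemma 3.** $\mathrm{Reg}_i\le\mathrm{Small}+\mathrm{Large}+96e^{-L}|S|$.

**Lemma 4.** *For $i\ge1$, except with negligible probability, $\mathrm{Small}\le12L\ell N$.*

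**Lemma 5.** *For every $i\ge0$, except with negligible probability,*
$$\mathrm{Large}\le48L(L+1)\ell N+96Le^{-L}|S|.$$

Lemma 5 would hold even if the adversary saw every coin of the panel as soon as it was tossed. This is why the lists may reveal $S_0$ freely.

**Theorem 2.** *If $\Delta>pn$, then $Q(\Delta)=O\big((sn/\Delta)\log^5(2/\varepsilon)\big)$.*

**Remark 2.** A phase has fewer than $2^L=(2/\varepsilon)^{O(1)}$ corrections, so the algorithm runs in polynomial time. Its constants are large, and we make no claim about its practical speed.

## 6 Lower Bound

**Theorem 3.** *Let $p\le1/8$, $\varepsilon\le p/6$, $m\ge\varepsilon^{-2}$, $n\ge\varepsilon^{-4}\ln m$ and $\delta\le1/10$. For every $\Delta\in\{0,\dots,n\}$,*
$$Q(\Delta)=\Omega\Big(\frac{p\ln m}{\varepsilon^2}\cdot\frac n\Lambda\Big).$$
*This holds even against adversaries that ignore the lists.*

**Proof strategy.** The adversary slowly drains the support of one item, and leaves a user alone once it learns that he was probed. The algorithm can notice a shortage among the remaining users, or it can see a user leave while his probe is still secret. Fast draining makes the second signal strong, and slow draining gives more time to find the first. The two effects balance when the draining lasts about $\sqrt{pn\Delta}$ updates.

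## 7 Conclusion

Under the assumptions of Table 1, the cost of keeping a list of frequent items current is governed by how long a probe stays secret. Secrecy for up to $\varepsilon^2n/p$ updates saves at most a constant factor. Full secrecy brings the cost of $n$ adaptive updates within a polylogarithmic factor of a single run of SS.

We have not determined whether that factor is necessary for small $p$. Our lower bound also uses users with many favorites, and the single-favorite case may be cheaper.

## A Appendix: Probabilistic Inequalities

**Proposition 2 (Freedman [5]).** *Let $M_k$ be a martingale with $M_0=0$, increments at most $b$ in absolute value, and total conditional variance at most $V$. Then*
$$\Pr\big[\max_k|M_k|\ge x\big]\le2\exp\Big(-\frac{x^2}{2V+2bx/3}\Big).$$

In particular, if $Y\sim B(h,r)$, $H\ge h$ and $0<\gamma\le1$, then
$$\Pr\big[|Y/r-h|\ge\gamma H\big]\le2e^{-\gamma^2rH/3}.\tag{2}$$

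We also use two standard bounds. By Hoeffding's inequality [9], a binomial variable with $n$ trials deviates from its mean by $xn$ in a given direction with probability at most $e^{-2x^2n}$. By Ville's inequality, a nonnegative supermartingale started at 1 ever reaches $x$ with probability at most $1/x$.

## B Appendix: Proofs

In the upper bounds we fix the adversary's coins. When studying a phase, we also condition on everything that happened before it.

**Proof (Proposition 1).** Start with nobody favoring $t$. Visit the users in turn and make each one favor $t$. Whenever this puts $t$ on the list, undo that update at once.

Only a sampled user can change the list, so at most $s_0$ updates are undone. After each visit, $t$ is unlisted. Within $\lceil pn\rceil+2s_0$ updates, $t$ is both frequent and unlisted. □

**Proof (Lemma 1).** An update changes each support by at most 1. An item whose later support is at least $pn$ therefore had
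$$f(t)\ge\Big(1-\frac{\varepsilon}{8p}\Big)\Big(pn-\frac{\varepsilon n}4\Big)-\frac{\varepsilon n}8\ge\Big(p-\frac\varepsilon2\Big)n.$$
An item whose later support is below $(p-\varepsilon)n$ had $f(t)<(p-3\varepsilon/4)n+\varepsilon n/4=(p-\varepsilon/2)n$. □

**Proof (Theorem 1).** By (2), except with negligible probability, a fresh sample at rate $r$ estimates every support with error at most $\frac{\varepsilon}{32p}(\mathrm{support}(t)+pn)$. If $\sqrt{pn\Delta}\le\varepsilon n$, then $\Lambda=\varepsilon n$. Lemma 1 gives correctness, and the expected cost is $O(rn/\varepsilon)=O(sn/\Lambda)$.

Otherwise $\Lambda=\sqrt{pn\Delta}$, and we have $1\le\Delta\le W\le pn$ and $W\ge\Lambda/2\ge\varepsilon n/2$. There are at most $2n/W\le4/\varepsilon$ phases.

Within a phase, first reveal the sample of Step 1. After each update, reveal the exit coin of the retired record and the coin that decides whether the new record is added to $f$. Reveal all remaining coins of an exit sample when that sample is replaced.

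Every list is determined by the revealed information. So is every disclosed probe, because an exit sample serves for only $\Delta$ updates. Hence each update is determined before its two coins are revealed, and both coins are conditionally Bernoulli$(r')$.

For each item, the error added by Step 3 is thus a martingale. It has at most $2W$ increments, each of size and conditional variance at most $1/r'$. By Proposition 2, it reaches $\varepsilon n/16$ in absolute value with probability at most
$$2\exp\Big(-\frac{(\varepsilon n/16)^2r'}{5W}\Big)=2e^{-\ell}.$$

The support at the start of the phase exceeds the current support by at most $W\le pn$. Except with negligible probability, the total error is therefore always at most
$$\frac{\varepsilon}{32p}\big(\mathrm{support}(t)+2pn\big)+\frac{\varepsilon n}{16}.$$
So $f$ is accurate.

A phase has expected cost $O(rn+r'nW/\Delta)$. This is $O(s)$ because $W^2\le pn\Delta$. In both cases the number of probes is at most a sum of independent Bernoulli variables with mean at least $\ell$. By Proposition 2, this sum exceeds four times its mean only with negligible probability. □

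**Proof (Lemma 2).** For $|y|\le1/8$ and $z=y/(1-y)$, we have $e^z-1\le z+z^2\le y+3y^2$. Consider a correction of link $i$ at item $t$, and omit the argument $t$. Its contribution to $\sum_j2^j\mathrm{Reg}_j/r$ is at least
$$2^i\Big[\sigma\eta(\mathrm{support}-f_i)-3\eta^2f_i\Big]+2^{i+1}\Big[-\frac{\sigma\eta}2(\mathrm{support}-f_{i+1})-\frac34\eta^2f_{i+1}\Big].$$
The support cancels, leaving
$$2^i\eta\Big[|f_{i+1}-f_i|-3\eta f_i-\frac32\eta f_{i+1}\Big]\ge2^i\cdot3\eta^2pn.$$
Sum over all corrections. □

**Proof (Lemma 3).** The first terms of $\mathrm{Reg}_i$ sum to
$$r\sum_vA(v)=r\sum_vX(v)+r\sum_v(A(v)-6L)_+.$$
The subtracted terms sum to $\sum_{v\in S}\sum_k(e^{z_k(v)}-1)(a(v)+g(v))$, with the weights taken just before adjustment $k$.

For each $v$, the live terms telescope to $\exp(\sum z_k(v))-1$, where the sum runs over the adjustments before retirement. Since $z_k(v)\ge y_k(v)$, this is at least $e^{X(v)}-1$.

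Let $g_k$ be the ghost weight of $v$ before adjustment $k$, and put $o_k=\ln(g_ke^{z_k(v)}/g_{k+1})\ge0$. If $o_k>0$, then $g_{k+1}=96$. Therefore
$$g_k(e^{z_k(v)}-1)=g_{k+1}-g_k+96(e^{o_k}-1)\ge g_{k+1}-g_k+96\,o_k.$$
Since $g_1=96e^{-L}$ and $g_{h+1}\le96$, we have $\sum_{k\le h}o_k\ge\sum_{k\le h}z_k(v)-L$ for every $h$. The ghost terms of $v$ thus sum to at least $96(Z(v)-L)_+-96e^{-L}$. □

For the next two proofs, a *script* is any finite sequence of triples $(c,t,y)$ with nondecreasing checkpoints and $y\in\{\pm\eta,\pm\eta/2\}$. A phase has at most $5/\varepsilon$ checkpoints, so there are at most $(20m/\varepsilon)^h$ scripts of length $h$. Hence
$$\sum_{\pi\ne\emptyset}e^{-|\pi|\ell}\quad\text{is negligible.}\tag{3}$$

**Proof (Lemma 4).** Fix the coins of $S_0,\dots,S_{i-1}$. For a script $\pi$, define a *replay* against the same adversary, using only these panels.

At checkpoint $c$, the replay corrects links $0,\dots,i-2$ as usual. Whenever none of them is violated, it takes the next unused entry $(c,t,y)$ of $\pi$ with $|y|=\eta/2$ and calls $\mathrm{Adjust}(i-1,t,-2y)$. If no such entry remains, it publishes. To ensure termination, it aborts after $2^L$ corrections of either kind.

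Compute $X_\pi(v)$ from $\pi$ and the replayed updates, using the definition of $X(v)$. These numbers do not depend on the coins of $S_i$.

Suppose that $\pi$ is the true log of panel $i$, with last checkpoint $c^*$. The algorithm always corrects the lowest violated link. Corrections of links $i$ and above do not touch the lower panels, and those of link $i-1$ are exactly the entries of $\pi$ with $|y|=\eta/2$. By induction, the replay reproduces all lists before $c^*$, and hence all updates up to $c^*$. Thus $X_\pi=X$.

Put $\lambda=1/(12L)$. We claim that
$$e^{-\lambda(e^x-1)}\le1-\lambda x\qquad\text{for }x\le6L.$$
The function $\lambda(e^x-1)+\ln(1-\lambda x)$ vanishes at 0 and has derivative $\lambda\big(e^x-\frac1{1-\lambda x}\big)$. For $x\le0$, we have $e^x\le\frac1{1-x}\le\frac1{1-\lambda x}$. For $0\le x\le6L$, we have $\frac1{1-\lambda x}\le1+2\lambda x\le e^x$. So the function has its minimum at 0, which proves the claim.

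For a Bernoulli$(r)$ coin $\xi$ and $x\le6L$, it follows that
$$\mathbf E\exp\big(\lambda[rx-\xi(e^x-1)]\big)\le e^{\lambda rx}(1-\lambda rx)\le1.$$
By independence and Markov's inequality, for each fixed $\pi$,
$$\Pr\Big[r\sum_vX_\pi(v)-\sum_{v\in S_i}(e^{X_\pi(v)}-1)>12L\ell|\pi|\Big]\le e^{-|\pi|\ell}.$$
Apply (3), and then take $\pi$ to be the true log. The case $N=0$ is trivial. □

**Proof (Lemma 5).** *Step 1: a uniform bound.* For a script $\pi$, define $z_k(v)$ from its entries as in Section 5.3. Let $H(\pi)$ be the set of records for which some prefix product $\prod_{k\le h}(1+z_k(v))$ is at least $e^{4L}$.

Membership in $H(\pi)$ depends only on a record's birth time and items. Both are fixed before its coin is tossed. Since $e^{r/2}(1-r+r/e)\le1$, revealing the records in order gives
$$\mathbf E\exp\big(r|H(\pi)|/2-|H(\pi)\cap S|\big)\le1.$$
By Markov's inequality and (3), except with negligible probability, all scripts satisfy
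$$r|H(\pi)|\le2|H(\pi)\cap S|+2|\pi|\ell.\tag{4}$$

*Step 2: thinning the log.* Fix a run in which (4) holds. For $j=0,\dots,L$, form a random script $\pi_j$ by keeping each entry of the log independently with probability $\rho_j=2^{-j}$. This randomness belongs only to the analysis. Put
$$P_j(v)=\Pr[v\in H(\pi_j)],\qquad F(v)=\sum_{j=0}^L2^jP_j(v).$$
Average (4) over $\pi_j$, multiply by $2^j$, and sum over $j$. This gives
$$r\sum_vF(v)\le2\sum_{v\in S}F(v)+2(L+1)\ell N.\tag{5}$$

*Step 3: a lower bound on $F$.* Suppose that $A(v)\ge6L$. Take the largest $j$ with $2^j\le A(v)/(6L)$. We have $j\le L$ because $A(v)\le N\le2^L$.

The entries before the retirement of $v$ form a prefix of the log, and $1+z_k(v)=1/(1-y_k(v))$. If $v\notin H(\pi_j)$, the product of $1-y_k(v)$ over the kept entries of this prefix exceeds $e^{-4L}$. By Markov's inequality, with the product taken over the whole prefix,
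$$1-P_j(v)\le e^{4L}\prod_k\big(1-\rho_jy_k(v)\big)\le e^{4L-\rho_jA(v)}\le e^{-2L}\le\tfrac12.$$
Since $2^j>A(v)/(12L)$, we obtain $F(v)\ge A(v)/(24L)$. Hence every record satisfies
$$(A(v)-6L)_+\le24L\,F(v).\tag{6}$$

*Step 4: an upper bound on $F$.* As $h$ increases, the quantity
$$\exp\Big(-\rho_j\sum_{k\le h}z_k(v)\Big)\prod_{k\le h,\ k\text{ kept}}\big(1+z_k(v)\big)$$
is a nonnegative supermartingale started at 1. If $v\in H(\pi_j)$, it reaches $e^{4L-\rho_jZ(v)}$. By Ville's inequality, $P_j(v)\le e^{-2L}$ whenever $2^j\ge Z(v)/(2L)$.

Other values of $j$ exist only if $Z(v)>2L$. Their weights $2^j$ then sum to at most $Z(v)/L\le2(Z(v)-L)/L$. Thus
$$F(v)\le\frac2L\big(Z(v)-L\big)_++2e^{-L}.\tag{7}$$

Combining (6), (5) and (7), in this order, yields
$$r\sum_v(A(v)-6L)_+\le96\sum_{v\in S}(Z(v)-L)_++96Le^{-L}|S|+48L(L+1)\ell N.\qquad\square$$

**Proof (Theorem 2).** There are at most $2n/\Delta\le2/\varepsilon$ phases. Consider one of them. Except with negligible probability, Lemmas 4 and 5 hold for all their panels, and (2) gives $|S_i|\le4rn$ for every $i$. The phase then costs at most $4rn(L+1)=O(sL^5)$ probes.

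*No abort occurs.* By (1),
$$96(L+1)e^{-L}|S_i|\le768Le^{-L}\cdot\frac{90L^2\ell}{\eta^2p}\le L^2\ell.$$
An empty log has zero regret. Lemmas 3–5 therefore give $\mathrm{Reg}_i\le60L^2\ell N_i$ for $i\ge1$.

For panel 0 we use the trivial bound $\mathrm{Small}\le12Lrn+|S_0|\le13Lrn$. This gives $\mathrm{Reg}_0\le60L^2\ell N_0+13Lrn$.

A correction of link $i$ adds one entry to log $i$ and one to log $i+1$, so $\sum_i2^iN_i=3\Phi$. Lemma 2 now gives
$$3\eta^2rpn\,\Phi\le180L^2\ell\,\Phi+13Lrn=2\eta^2rpn\,\Phi+13Lrn.$$
Hence $\Phi\le13L/(\eta^2p)<2^{L-1}$, and the algorithm does not abort.

*The estimates are accurate.* One correction of link $L-1$ would cause an abort. So the run coincides with a *shadow run* in which that link is never checked, and $S_L$ is never adjusted.

The updates of the shadow run are independent of $S_L$. By (2), except with negligible probability, the live part of $f_L(t)$ is within $\eta(\mathrm{support}(t)+pn)$ of the support, for all items and checkpoints. The ghost part is at most $384e^{-L}n\le\eta pn$.

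Fix an item and a checkpoint, after its corrections are complete. Put $E_i=f_i(t)+pn/2$ for $i\le L$, and $E_{L+1}=\mathrm{support}(t)+pn/2$. For every $i\le L$ we have
$$|E_i-E_{i+1}|\le3\eta(E_i+E_{i+1}),$$
so $|\ln(E_i/E_{i+1})|\le7\eta$. Therefore
$$|\ln(E_0/E_{L+1})|\le7\eta(L+1)\le0.08\,\varepsilon/p.$$
It follows that $|E_0-E_{L+1}|\le\frac{\varepsilon}{8p}E_{L+1}$. Thus $f_0$ is accurate, and Lemma 1 completes the proof. □

**Proof (Theorem 3).** Consider a correct algorithm with budget $Q$. We may assume $Q<\varepsilon n/2$. Otherwise $Q\ge\frac12\varepsilon^{-3}\ln m$, which proves the claim because $\Lambda\ge\varepsilon n$.

*Step 1: parameters.* Put
$$\beta=\min\Big\{\frac12,\ \max\Big\{\frac{3\varepsilon}p,\sqrt{\frac\Delta{pn}}\Big\}\Big\},\qquad \mu=\frac{2(p+\varepsilon)}{1-\beta},\qquad\theta=\frac{6\varepsilon}{\mu\beta},$$
$$W=\lceil\beta pn\rceil,\qquad K=\Big\lfloor\frac n{12W}\Big\rfloor.$$
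The hypotheses give $2p\le\mu\le5p$, $\theta\le1$, $W\le4\Lambda$ and $1\le K\le1/(36\varepsilon)$. They also give
$$\frac{\min\{\Delta,W\}}{\beta W}\le2.\tag{8}$$
Indeed, either $\beta=1/2$ or $\beta W\ge\beta^2pn\ge\Delta$.

Reserve one item that everyone always favors, so that no favorite set is empty. From the other items, form $K$ disjoint *families* of size $m'=\lfloor(m-1)/K\rfloor\ge30\sqrt m$.

*Step 2: the adversaries.* Use a continuous clock on $[0,KW]$. *Epoch $k$* is the interval $((k-1)W,kW]$. At each positive integer clock time, make an idle update that changes nothing.

Independently for each user $u$ and family $k$, draw the following data.

- The user is a *member* with probability $\mu$.
- The user has an independent uniform sign $\chi_{u,j}\in\{\pm1\}$ for each item $j$ of the family. A member initially favors the items with sign $+1$. A nonmember favors none of the family.
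- In the *null world*, a member receives an *appointment* with probability $\beta$, at a uniformly random time in epoch $k$.

*World $(k,j)$* differs only in that this last probability is $\beta(1+\theta\chi_{u,j})$ for family $k$. The marginal law of the appointment times is the same in all worlds.

At its appointment, a user is updated and drops all items of that family. The appointment is *cancelled* if the user's first probe took place more than $\Delta$ clock units earlier. At least $\Delta$ idle updates have then intervened, so Definition 1 lets the adversary know of that probe.

The number of appointments is binomial with mean at most $5KW\le5n/12$. By Proposition 2, the total number of updates exceeds $n$ with probability at most $2e^{-3n/14}$. In that event we let the algorithm stop probing after update $n$ and count it as failing. Shorter sequences are padded with idle updates.

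Ignore cancellations for a moment. At the end of epoch $k$, each item of family $k$ has support distributed as $B(n,p+\varepsilon)$ in the null world. In world $(k,j)$, item $j$ has support distributed as $B(n,p-2\varepsilon)$. Cancellations can only increase a support, and by at most $Q<\varepsilon n/2$.

Hoeffding's inequality bounds each relevant deviation of $\varepsilon n/2$ by $e^{-\varepsilon^2n/2}\le m^{-1000}$. Together with $\delta\le1/10$, this shows that the list at the end of epoch $k$

- contains the whole family with probability at least $0.8$ in the null world;
- contains $j$ with probability at most $0.2$ in world $(k,j)$.

*Step 3: the likelihood ratio.* We give the algorithm extra information. It sees the clock. When it first probes $u$, at clock time $x$, it learns the following for each family in which $u$ has not yet had an appointment: the membership, the signs, and the appointment time if that time is at most $x+\Delta$.

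Later appointments are cancelled. So these data determine the whole future of $u$, and further probes of $u$ reveal nothing.

Given the algorithm's view, the unprobed users remain independent, each conditioned only on its own appointments so far. Their appointment times have the same law in all worlds. Hence the likelihood ratio of world $(k,j)$ to the null world changes only at the first probe of a user who has not yet had an appointment for family $k$.

Such a probe multiplies the ratio by $1+\chi_{u,j}\phi$, where
$$\phi=\begin{cases}0&\text{for a nonmember},\\ \theta&\text{for a member whose appointment is revealed},\\ -\theta b/(1-b)&\text{for any other member}.\end{cases}$$
Here $b$ is $\beta$ times the fraction of epoch $k$ that lies in $[0,x+\Delta]$. The conditioning on having had no appointment does not affect this ratio, since that event has the same probability in both worlds.

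If $x+\Delta\le(k-1)W$, then $\phi=0$. Call a first probe *relevant to $k$* if $(k-1)W-\Delta<x\le kW$.

In the null world, conditionally on the past, the signs are uniform and independent of $\phi$. The conditioning event has probability at least $1-\mu\beta\ge1/2$, and $b/(1-b)\le2\beta$. Using (8),
$$\mathbf E[\phi^2\mid\text{past}]\le2\mu\theta^2\Big(\frac{\beta\min\{\Delta,W\}}W+4\beta^2\Big)\le12\mu\beta^2\theta^2\le\frac{216\,\varepsilon^2}p=:\kappa.$$

*Step 4: every epoch needs many probes.* We use the second-moment method for mixtures [10]. Let $h=\lfloor\ln m/(2\kappa)\rfloor$. Stop the view after the list at the end of epoch $k$, or just before a relevant probe beyond the first $h$ is answered. Let $\Gamma_j$ be the stopped likelihood ratio for world $(k,j)$.

In the null world, $\Gamma_j\Gamma_{j'}$ is the final value of a bounded martingale started at 1 whenever $j\ne j'$. Also $\mathbf E\Gamma_j^2\le(1+\kappa)^h\le\sqrt m$. Therefore
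$$\mathbf E\Big(\frac1{m'}\sum_j\Gamma_j-1\Big)^2\le\frac{\sqrt m}{m'}\le\frac1{30}.$$
By Cauchy–Schwarz, the stopped view in the null world is within total variation distance $0.1$ of the uniform mixture of the worlds $(k,j)$.

Consider the event that at most $h$ probes are relevant to $k$ and that the list at the end of the epoch contains the whole family. It is determined by the stopped view. It has probability at most $0.2$ under the mixture, and hence at most $0.3$ in the null world.

In the null world, more than $h$ probes are therefore relevant to $k$ with probability at least $0.8-0.3=1/2$. The expected number of relevant probes is at least
$$\frac{h+1}2\ge\frac{p\ln m}{864\,\varepsilon^2}.$$

*Step 5: summing over epochs.* Each probe is relevant to at most $\Delta/W+2$ epochs. Since $K\ge n/(24W)$ and $\Delta+2W\le9\Lambda$,
$$Q\ge\frac{K}{\Delta/W+2}\cdot\frac{p\ln m}{864\,\varepsilon^2}\ge\frac n{216\,\Lambda}\cdot\frac{p\ln m}{864\,\varepsilon^2}.\qquad\square$$
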